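\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Min-Sum Decoding of Irregular LDPC Codes\\ Need Not Have a Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The asymptotic performance of a low-density parity-check (LDPC)
ensemble under min-sum (MS) decoding is customarily summarized by a
threshold, that is, a noise level below which decoding succeeds and
above which it fails. We prove that such a level need not exist. For
design rates arbitrarily close to any $R\in(0,1)$, we exhibit standard
ensembles with one variable degree and two check degrees for which, on
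the binary symmetric channel (BSC), infinitely many noise intervals with
vanishing error probability alternate with infinitely many intervals
where the error probability stays near $1/2$. On the binary-input
Gaussian channel, the same ensembles have infinitely many intervals of
success separated by noise levels of failure. On both channels density
evolution is chaotic: for a suitable noise level, the error probability
moves between two disjoint ranges according to any prescribed binary
sequence. With more check degrees, any finite pattern of successes and
failures is realized on the Gaussian channel, at sufficiently large
signal-to-noise ratios with prescribed quotients. Except for the open
intervals of failure on the BSC, the results extend to normalized MS
decoding with any fixed factor. The constructions use large degrees and
small noise levels.
\end{abstract}

\section{Introduction}
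\label{intro}

Low-density parity-check (LDPC) codes~\cite{Ga62} are designed and
compared mainly through their decoding thresholds. The density evolution
(DE) method of~\cite{RiUr01} gives the error probability of an ensemble
after any fixed number of iterations, in the limit of large codeword
length. For sum-product (SP) decoding, it is also shown in~\cite{RiUr01}
that degrading the channel cannot decrease this error probability. Hence,
on the binary symmetric channel (BSC) and on the binary-input additive
white Gaussian noise (BIAWGN) channel, the noise levels at which SP
decoding succeeds form an interval, and one number describes them all.

This argument uses the bitwise optimality of SP decoding on a tree, and
it does not cover min-sum (MS) decoding, which finds the most likely
sequence instead~\cite{Wi96}. Thresholds for MS decoding and its
normalized version have nevertheless been computed
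numerically~\cite{An01,ChFo02}, and degree distributions have been
optimized for them~\cite{BhRaUr07}. The analytical results are mostly
one-sided. In~\cite{HsAn06}, Hsu and Anastasopoulos bound the MS error
probability from above through a union bound on a subcode of the tree
code, and from below through the DE equation of an erasure channel.
In~\cite{BhRaUr07}, a related upper bound yields a stability condition.
Such results can certify success on good channels and failure on bad
ones. To our knowledge, it has remained open whether a single transition
takes place in between, even on the BSC and the BIAWGN channel.

In this paper, we show that there can be infinitely many transitions.
This happens for standard irregular ensembles with one variable degree
and two check degrees, at design rates arbitrarily close to any
$R\in(0,1)$. On the BSC, open intervals of success alternate infinitely
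often with open intervals on which the error probability stays near
$1/2$. On the BIAWGN channel, infinitely many open intervals of success
are separated by points of failure. The reason is that the sign and the
magnitude of an MS message react differently to an improvement of the
channel. A check node of large degree sends the smallest of its incoming
magnitudes, and this minimum grows long before the outgoing sign becomes
reliable. Over a range of noise levels, a better channel therefore
amplifies useless messages until they overwhelm the useful ones from the
smaller checks. We prove that this effect folds an interval of message
reliabilities twice over itself, and that the fold can be iterated
indefinitely. As a consequence, DE is chaotic, in the sense that the error
probability can follow any prescribed binary itinerary.

We then ask how far apart success and failure can be. With finitely many
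check degrees, we realize an arbitrary finite pattern of successes and
failures on the BIAWGN channel, at signal-to-noise ratios (SNRs) that are
prescribed up to a large common factor. For example, there is an ensemble
on which MS decoding succeeds at some SNR and fails on an interval of
SNRs $30$~dB higher. Both constructions need large degrees and operate at
small noise levels, far from capacity. They do not settle the question
for regular ensembles.

These results should be distinguished from the studies of iterative
decoders as dynamical systems in~\cite{AgVa01,KoEtAl06}, where
bifurcations and chaotic trajectories are observed for finite codes and
individual received words. Here the chaos occurs in the exact DE
recursion, after averaging over the noise and the ensemble. In a related
direction, numerical results in~\cite{NgEtAl14} show that noise inside a
finite-precision MS decoder can improve its performance. Our decoder is
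exact, and only the channel varies. We follow one parameter of a nearly
Gaussian message, as is done heuristically in~\cite{ChRiUr01}, but we
control the approximation error uniformly in the number of iterations.

Section~\ref{prelim} describes the DE recursion and collects three tools.
Section~\ref{two} treats the ensembles with two check degrees, and
Section~\ref{several} constructs the ensembles with a prescribed pattern.
Section~\ref{conclusion} concludes the paper.

\section{Preliminaries}
\label{prelim}

Let $\theta$ denote the noise level, which is the crossover probability
$p$ for the BSC and the noise standard deviation $\sigma$ for the BIAWGN
channel. The SNR of the latter is $1/\sigma^2$. By symmetry, we assume
that the all-zero codeword is transmitted. Multiplying all channel
log-likelihood ratios by a positive constant multiplies all MS messages
by the same constant. We may therefore take the channel message to be
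\begin{align}
L=\begin{cases}
\pm1 \text{ with } \Pr(L=-1)=p & \text{on the BSC},\\
1/\sigma+Z \text{ with } Z\sim\mathcal N(0,1) & \text{on the BIAWGN channel}.
\end{cases}
\end{align}
We write $\phi$ for the density of $Z$ and $Q(z)\triangleq\Pr(Z>z)$.

We use $(\lambda,\rho)$ ensembles with edge-perspective degree
distributions~\cite{RiShUr01} of the form $\lambda(x)=x^d$ and
$\rho(x)=\sum_k\rho_{k+1}x^k$. Their design rate is
$1-(d+1)\sum_k\rho_{k+1}/(k+1)$. Given independent copies
$M^{(1)},\ldots,M^{(k)}$ of a variable-to-check message $M$, a check node
of degree $k+1$ sends
\begin{align}
U^{(k)}=\Big(\prod_{j=1}^k\sgn M^{(j)}\Big)\min_{1\le j\le k}|M^{(j)}|.
\end{align}
Let $U$ equal $U^{(k)}$ with probability $\rho_{k+1}$. The DE recursion is
\begin{align} \label{de}
M_0=L,\qquad M_{l+1}=L+\gamma\sum_{j=1}^d U_j,
\end{align}
where the equalities are in distribution, all summands are independent,
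and the $U_j$ are copies of $U$ formed from $M=M_l$. The choice $\gamma=1$
is MS decoding, and a fixed $\gamma\in(0,1)$ is normalized MS
decoding~\cite{ChFo02}. By~\cite{RiUr01}, the asymptotic error probability
of the outgoing message of a variable node after $l$ iterations is
\begin{align}
P_l\triangleq\Pr(M_l<0)+\tfrac12\Pr(M_l=0).
\end{align}
We say that decoding \emph{succeeds} if $P_l\to0$, and that it
\emph{fails} if $\inf_l P_l>0$.

For $u\ge0$, define $T(u)\triangleq\Pr(M>u)-\Pr(M<-u)$. The
identities~\eqref{tails} below are the usual form of the MS check node
update~\cite{An01,BhRaUr07}.

\begin{lemma} \label{check}
Let $M=M_l$ for some $l$. For all $u\ge0$, we have
$0\le T(u)\le\Pr(M>0)$ and
\begin{align} \label{tails}
\begin{split}
\Pr(|U^{(k)}|>u)&=\Pr(|M|>u)^k,\\
\Pr(U^{(k)}>u)-\Pr(U^{(k)}<-u)&=T(u)^k.
\end{split}
\end{align}
Consequently,
\begin{align} \label{mean}
0\le E[U^{(k)}]=\int_0^\infty T(u)^k\,du\le\Pr(M>0)^{k-1}E[M].
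\end{align}
Moreover, replacing the sign of $U^{(k)}$ by an independent fair sign
changes its distribution by at most $k\Pr(M>0)^{k-1}$ in total variation.
\end{lemma}
\begin{proof}
The first identity in~\eqref{tails} is immediate. The second is the
expectation of $\prod_j\sgn(M^{(j)})\mathbf 1\{|M^{(j)}|>u\}$. The
condition $T\ge0$ says that $M$ stochastically dominates $-M$. It holds
for $L$, it passes through check nodes by~\eqref{tails}, and it is
preserved by mixtures, positive scaling and independent sums. Hence it
holds for every $M_l$. Now~\eqref{mean} follows from
$\int_0^\infty T(u)\,du=E[M]$. Finally, on $(0,\infty)$ the difference
between the laws of $U^{(k)}$ and $-U^{(k)}$ has tail function $T^k$.
Since the total variation of $T$ is at most one, that of $T^k$ is at most
$k\Pr(M>0)^{k-1}$.
\end{proof}

Our criterion for success is a form of the union bounds
in~\cite{HsAn06,BhRaUr07}.

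\begin{lemma} \label{union}
Let $K+1$ be the largest check degree, and assume $K\le2^{\gamma d-2}$. If
$E[e^{-sL}]\le1$ and $K\,E[e^{-sM_l}]\le1/2$ for some $s>0$ and some $l$,
then decoding succeeds.
\end{lemma}
\begin{proof}
Let $w_l=K\,E[e^{-sM_l}]$. Since $U^{(k)}\ge\min_jM^{(j)}$, we have
$E[e^{-sU}]\le w_l$, and hence $E[e^{-s\gamma U}]\le w_l^\gamma$ by
Jensen's inequality. If $w_l\le1/2$, then~\eqref{de} gives
$w_{l+1}\le Kw_l^{\gamma d}\le w_l^2$. Therefore $P_l\le w_l\to0$.
\end{proof}

The Berry--Esseen theorem~\cite{Pe75} states that, for independent
centered $X_j$ with total variance $v$, the distribution functions of
$\sum_jX_j$ and $\mathcal N(0,v)$ differ by
$O(v^{-3/2}\sum_jE|X_j|^3)$. We also need a relative estimate in the
tails. The following is a version of Cram\'er's classical theorem, and we
include its standard proof to make the uniformity explicit.

\begin{lemma} \label{cramer}
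Let $S=\sum_jX_j$ be a finite sum of independent centered random
variables, and let $v=\Var S$. Suppose that $h\ge1$, that
$\sum_jE[|X_j|^3e^{h|X_j|}]\le\eta$, and that $\eta h^3$ is smaller than a
suitable absolute constant. Then
\begin{align} \label{mgf}
\ln E[e^{tS}]=vt^2/2+O(\eta|t|^3),\qquad |t|\le h.
\end{align}
If $v=1$, then also
\begin{align} \label{moderate}
\Pr(S\le-z)=Q(z)\big(1+O(\eta h^3)\big),\qquad 0\le z\le h.
\end{align}
The implied constants are absolute.
\end{lemma}
\begin{proof}
Let $\psi(t)=\ln E[e^{tS}]$, and let $E_t$ denote expectation after
tilting by $e^{tS-\psi(t)}$. The summands remain independent under $E_t$.
Since $E[e^{tX_j}]\ge1$, their third absolute central moments under $E_t$
sum to at most $8\eta$ for $|t|\le h$. Thus $|\psi'''(t)|\le8\eta$, which
proves~\eqref{mgf}.

Let $v=1$. Replacing $S$ by $-S$, it suffices to estimate
\begin{align}
\Pr(S\ge z)=e^{\psi(z)-z^2}E_z\big[e^{-z(S-z)}\mathbf 1\{S\ge z\}\big].
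\end{align}
Under $E_z$, the variable $S-z$ has mean $O(\eta z^2)$ and variance
$1+O(\eta z)$. By the Berry--Esseen theorem, its distribution function is
within $O(\eta h^2)$ of the standard Gaussian one. The function
$e^{-zu}\mathbf 1\{u\ge0\}$ has total variation at most two, so the last
expectation equals $e^{z^2/2}Q(z)+O(\eta h^2)$. Since $e^{z^2/2}Q(z)$ is
at least a constant times $1/(1+z)$, we obtain~\eqref{moderate}
from~\eqref{mgf}.
\end{proof}

\section{Performance Analysis with Two Check Degrees}
\label{two}

Fix $R\in(0,1)$ and $\gamma\in(0,1]$. Let $d$ be the cube of a large even
integer, and consider the ensemble
\begin{align} \label{ensemble}
\begin{gathered}
\lambda(x)=x^d,\qquad \rho(x)=\alpha x^A+(1-\alpha)x^K,\\
\alpha=d^{-2/3},\qquad A=d^{2/3},\qquad K=\lceil d/(1-R)\rceil.
\end{gathered}
\end{align}
Its design rate tends to $R$ as $d\to\infty$. On average, $d^{1/3}$ of the
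$d$ check messages in~\eqref{de} come from the smaller checks. Throughout
this section, $d$ is sufficiently large in terms of $R$ and $\gamma$, and
all asymptotic estimates are uniform in the noise level and the iteration
number. Let
\begin{align}
\begin{gathered}
h\triangleq\ln d,\qquad \delta\triangleq d^{-0.3},\qquad
r(\nu)\triangleq\sqrt{2\nu h},\\
r_-\triangleq r(3/4),\qquad r_+\triangleq r(2).
\end{gathered}
\end{align}
For $3/4\le\nu\le2$, we have $Q(r(\nu)+O(1))=d^{-\nu+o(1)}$. We restrict
the noise level to
\begin{align}
\Theta\triangleq\begin{cases}
[h/(8K),\,h/K] & \text{on the BSC},\\
[1/r_+,\,1/r_-] & \text{on the BIAWGN channel}.
\end{cases}
\end{align}
On both channels, we then have
\begin{align} \label{channel}
\begin{gathered}
0\le E[L]\le r_+,\qquad \Var L\le1,\qquad E[e^{|L|/h}]\le2,\\
E[e^{-sL}]\le1\quad\text{for } 0\le s\le1.
\end{gathered}
\end{align}

\begin{definition} \label{near}
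The \emph{level} of a message $M$ with mean $\mu$ and standard deviation
$\tau$ is $r\triangleq\mu/\tau$. We call $M$ \emph{near-Gaussian} if
$\tau\ge1$, $0\le r\le r_+$, and
\begin{itemize}
\item[(i)] $E[e^{|M|/(h\tau)}]\le2$, and
\item[(ii)] $(1-\delta)Q(z)\le\Pr(M\le\mu-z\tau)\le(1+\delta)Q(z)$ for
$0\le z\le h$.
\end{itemize}
\end{definition}

By the continuity of $Q$, the bounds in (ii) also hold for
$\Pr(M<\mu-z\tau)$ when $z<h$. In particular, the error probability of a
near-Gaussian message lies between $(1-\delta)Q(r)$ and $(1+\delta)Q(r)$.
Let $r_l$ denote the level of $M_l$. In the next two lemmas, $\mu,\tau,r$
refer to $M=M_l$, and $\mu',\tau',r'$ refer to $M'=M_{l+1}$. The first
lemma shows that the error $\delta$ does not accumulate over the
iterations.

\begin{lemma} \label{closure}
Let $M$ be near-Gaussian with $r\in[r_-,r_+]$. Then
\begin{align} \label{signal}
\mu'\ge\gamma d^{1/3}\tau/2.
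\end{align}
If $r'\le r_+$, then $M'$ is near-Gaussian. If $r'\ge r_+$, then decoding
succeeds.
\end{lemma}
\begin{proof}
For $0\le u\le\tau$, we have
\begin{align} \label{Tlower}
T(u)\ge1-2\Pr(M\le\tau)\ge1-4Q(r-1).
\end{align}
Since $AQ(r-1)\le d^{2/3-3/4+o(1)}\to0$, equation~\eqref{mean} gives
$E[U^{(A)}]\ge\tau/2$. All other contributions to $\mu'$ are nonnegative,
and~\eqref{signal} follows.

Let $V_0=L-E[L]$ and $V_j=\gamma(U_j-E[U])$ be the centered summands of
$M'$. Since $|U|\le|M^{(1)}|$ and $\tau\ge1$, condition (i),
\eqref{channel} and Jensen's inequality give
$E[e^{|V_j|/(h\tau)}]\le4$ for every $j$. Define
\begin{align}
\bar\tau\triangleq\max\{\tau',\mu'/r_+\},\qquad X_j\triangleq V_j/\bar\tau.
\end{align}
Then $\sum_jE[X_j^2]\le1$, and $\bar\tau\ge d^{1/3-o(1)}\tau$
by~\eqref{signal}. On the event $|V_j|\le h^3\tau$, we have
$|X_j|^3e^{h|X_j|}\le d^{-1/3+o(1)}X_j^2$. On its complement, we use
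\begin{align}
|X_j|^3e^{h|X_j|}\le6e^{(h+1)|X_j|}\le6e^{|V_j|/(2h\tau)}
\le6e^{-h^2/2}e^{|V_j|/(h\tau)}.
\end{align}
Therefore
\begin{align}
\sum_jE\big[|X_j|^3e^{h|X_j|}\big]\le d^{-1/3+o(1)}+24(d+1)e^{-h^2/2},
\end{align}
and Lemma~\ref{cramer} applies to $S=(M'-\mu')/\bar\tau$ with
$\eta=d^{-1/3+o(1)}$.

If $r'\le r_+$, then $\tau'=\bar\tau\ge1$. Condition (ii) follows
from~\eqref{moderate}, because $\eta h^3=o(\delta)$. By~\eqref{mgf}, we
have $E[e^{|S|}]\le4$, and hence
\begin{align} \label{condi}
E[e^{|M'|/(h\tau')}]\le e^{r_+/h}4^{1/h}\le2,
\end{align}
which is condition (i).

If $r'\ge r_+$, then $\bar\tau=\mu'/r_+$. Taking $s=r_+/\bar\tau\le1$, we
obtain from~\eqref{mgf} that
\begin{align}
E[e^{-sM'}]=e^{-r_+^2}E[e^{-r_+S}]\le(1+o(1))e^{-r_+^2/2}=(1+o(1))d^{-2}.
\end{align}
Since $K=O(d)$, decoding succeeds by Lemma~\ref{union}.
\end{proof}

The next lemma describes the fold. Both ends of $[r_-,r_+]$ are sent
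above $r_+$, while a middle portion is sent almost to zero.

\begin{lemma} \label{fold}
Let $M$ be near-Gaussian.
\begin{itemize}
\item[(a)] If $r=r_-$ or $r=r_+$, then $r'>r_+$.
\item[(b)] If $r(0.85)\le r\le r(0.95)$, then $r'\le d^{-0.01}$.
\end{itemize}
\end{lemma}
\begin{proof}
For either check degree, we have
\begin{align} \label{second}
E[(U^{(k)})^2]\le E[M^2]=(1+r^2)\tau^2\le5h\tau^2.
\end{align}

First let $r=r_+$, in which case all checks are useful. We have
$KQ(r-1)\to0$, so~\eqref{Tlower} and~\eqref{mean} give $E[U]\ge\tau/2$.
Thus $\mu'\ge\gamma d\tau/2$, while $\tau'^2\le1+5hd\tau^2$
by~\eqref{second}. Hence $r'\ge d^{1/2-o(1)}>r_+$.

Next let $r=r_-$, in which case the large checks are nearly silent. Put
$u_0=d^{-0.24}$. Since $Q(r-u_0)\ge Q(r)+u_0\phi(r)\ge(1+u_0)Q(r)$ and
$\delta=o(u_0)$, condition (ii) gives
\begin{align}
\Pr(|M|\le u_0\tau)\ge(1-\delta)Q(r-u_0)-(1+\delta)Q(r)\ge u_0Q(r)/2.
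\end{align}
Now $Ku_0Q(r)=d^{0.01+o(1)}$, so~\eqref{tails} implies
$\Pr(|U^{(K)}|>u_0\tau)\le\exp(-d^{0.009})$. Condition (i) gives
$E[(U^{(K)})^4]\le E[M^4]\le48h^4\tau^4$. By the Cauchy--Schwarz
inequality, $E[(U^{(K)})^2]\le2u_0^2\tau^2$. Therefore
\begin{align}
\tau'^2\le1+2du_0^2\tau^2+5hd^{1/3}\tau^2\le3d^{0.52}\tau^2.
\end{align}
Together with~\eqref{signal}, this gives $r'\ge d^{1/3-0.26-o(1)}>r_+$,
and (a) is proved.

Finally, let $r=r(\nu)$ with $0.85\le\nu\le0.95$. Put
$\Lambda=KQ(r)=d^{1-\nu+o(1)}$ and $u_1=1/(h\Lambda)$. Since
$Q(r\pm u_1)=Q(r)(1+O(ru_1))$, condition (ii) gives
\begin{align}
K\Pr(|M|\le u_1\tau)=O\big(\Lambda(ru_1+\delta)\big)=o(1).
\end{align}
Hence $\Pr(|U^{(K)}|>u_1\tau)\ge1/2$. On the other hand,
$\Pr(M>0)\le1-Q(r)/2$, so~\eqref{mean} gives
$0\le E[U^{(K)}]\le e^{-\Lambda/3}r\tau$. It follows that
\begin{align}
\tau'^2\ge\gamma^2d(1-\alpha)\Var U^{(K)}\ge\gamma^2du_1^2\tau^2/4
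=d^{2\nu-1+o(1)}\tau^2.
\end{align}
Using also $E[U^{(A)}]\le r\tau$, we have
\begin{align}
\mu'\le r_++d^{1/3}r\tau+de^{-\Lambda/3}r\tau\le d^{1/3+o(1)}\tau.
\end{align}
Thus $r'\le d^{5/6-\nu+o(1)}\le d^{-0.01}$, which proves (b).
\end{proof}

On the BSC, the loss of reliability in (b) is permanent for the
unnormalized decoder.

\begin{lemma} \label{trap}
On the BSC with $\gamma=1$, suppose that $\Pr(M_l>0)\le3/4$. Then
$P_j\ge1/2-d^{-1/2}$ for every $j>l$.
\end{lemma}
\begin{proof}
Since $d$ is even, induction in~\eqref{de} shows that all messages are
odd integers. By Lemma~\ref{check}, we may replace the signs of
$U_1,\ldots,U_d$ by independent fair signs, at a cost of at most
$dK(3/4)^{A-1}$ in total variation. The resulting sum $G$ is a symmetric
even integer. By Erd\H{o}s's form of the Littlewood--Offord
lemma~\cite{Er45}, a sum of $d$ nonzero real numbers with independent fair
signs takes any given value with probability at most
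$2^{-d}\binom{d}{d/2}\le d^{-1/2}$. Hence
\begin{align}
\Pr(M_{l+1}>0)\le\tfrac12+\tfrac12\Pr(G=0)+dK(3/4)^{A-1}
\le\tfrac12+d^{-1/2}.
\end{align}
The right-hand side is below $3/4$, so the argument can be repeated.
Since no message is zero, the lemma follows.
\end{proof}

We now iterate the fold, using the interval covering argument familiar
from one-dimensional dynamics~\cite{LiYo75}. The level $r_{l+1}$ is not a
function of $r_l$ alone, so we apply the argument to intervals of noise
levels. For sets of real numbers, $\mathcal S<\mathcal F$ means that every
point of $\mathcal S$ is smaller than every point of $\mathcal F$.

\begin{theorem} \label{main1}
Fix $R\in(0,1)$ and $\gamma\in(0,1]$, and let $d$ be the cube of a
sufficiently large even integer. On each of the BSC and the BIAWGN
channel, the ensemble~\eqref{ensemble} has the following properties.
\begin{itemize}
\item[(a)] For every binary sequence $(\omega_l)_{l\ge1}$, there is a
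noise level at which, for all $l\ge1$,
\begin{align} \label{itinerary}
P_l\in\begin{cases}
[d^{-0.86},\,d^{-0.74}] & \text{if } \omega_l=0,\\
[d^{-3},\,d^{-0.94}] & \text{if } \omega_l=1.
\end{cases}
\end{align}
\item[(b)] There are nonempty sets of noise levels
\begin{align}
\mathcal S_1<\mathcal F_1<\mathcal S_2<\mathcal F_2<\cdots
\end{align}
such that decoding succeeds on every $\mathcal S_i$ and fails on every
$\mathcal F_i$. Each $\mathcal S_i$ is an open interval.
\item[(c)] On the BSC with $\gamma=1$, each $\mathcal F_i$ can also be
taken to be an open interval, on which $\liminf_lP_l\ge1/2-d^{-1/2}$.
\end{itemize}
\end{theorem}
\begin{proof}
For fixed $l$, the message $M_l$ is a finite mixture of Lipschitz
functions of finitely many channel messages, and
$\Var M_l\ge\Var L>0$. Therefore $r_l$ is continuous in $\theta$. We
repeatedly use the following consequence of the intermediate value
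theorem. If a continuous function is at most $a$ at one end of an
interval and at least $b>a$ at the other, then on some subinterval it
runs from $a$ to $b$, in the same direction, without leaving $[a,b]$.

Call a compact interval $I\subseteq\Theta$ \emph{$l$-good} if $M_l$ is
near-Gaussian with $r_l\in[r_-,r_+]$ throughout $I$, and if $r_l=r_-$ at
one endpoint and $r_l=r_+$ at the other. We call the former endpoint the
\emph{low end} of $I$.

We first find a good interval. On the BIAWGN channel, $\Theta$ is
$0$-good. On the BSC, the first check messages take the values $\pm1$ and
have mean
\begin{align}
\beta=\alpha(1-2p)^A+(1-\alpha)(1-2p)^K,
\end{align}
which is $o(1)$ on $\Theta$. Thus $\Var M_1=(1+o(1))\gamma^2d$ and
$r_1=(1+o(1))\beta\sqrt d+o(1)$. This is $(1+o(1))d^{1/4}$ at $p=h/(8K)$,
and it is $o(1)$ at $p=h/K$. The summands of $M_1$ are bounded, so
Lemma~\ref{cramer} applies with $\eta=O(d^{-1/2})$. Together with the
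estimate~\eqref{condi}, it shows that $M_1$ is near-Gaussian whenever
$r_1\le r_+$. Hence $\Theta$ contains a $1$-good interval.

Next we split an $l$-good interval $I$. Starting from its low end, we
find a subinterval $J_0$ on which $r_l$ runs from $r_-$ to $r(0.85)$.
Beyond it, we find a subinterval $J_1$ on which $r_l$ runs from $r(0.95)$
to $r_+$. By Lemma~\ref{fold}, we have $r_{l+1}>r_+$ at the two outer
endpoints and $r_{l+1}\le d^{-0.01}$ at the two inner endpoints. By
Lemma~\ref{closure}, each $J_\omega$ therefore contains an $(l+1)$-good
interval $I_\omega$, whose low end faces the inner endpoint of $J_\omega$.

To prove (a), start from a $1$-good interval, which now exists on both
channels, and pass from $I$ to $I_{\omega_l}$ at step $l$. These nested
compact intervals have a common point. At this point, $M_l$ is
near-Gaussian for every $l\ge1$. Its level is $r(\nu_l)$, where
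$\nu_l\in[0.75,0.85]$ if $\omega_l=0$ and $\nu_l\in[0.95,2]$ if
$\omega_l=1$. Since $P_l=d^{-\nu_l+o(1)}$, we obtain~\eqref{itinerary}.
The same argument shows that every good interval constructed above
contains a point of failure.

To prove (b), note that $J_0$ contains an open interval next to its outer
endpoint on which $r_{l+1}>r_+$. Decoding succeeds there by
Lemma~\ref{closure}. It also contains an open interval next to its inner
endpoint on which $r_{l+1}<1/2$. The interval $I_0$ lies between these
two. Now pass from $I$ to $I_0$ at every step. The low end then alternates
between the left and the right. At a step where the low end of $I$ is on
the left, the interval of success lies in $I$ to the left of $I_0$. At a
step where it is on the right, $I_1$ lies in $I$ to the left of $I_0$, and
it contains a point of failure. Since the intervals are nested, these
sets appear in increasing order, which proves (b).

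To prove (c), at each step of the second kind we use instead the open
interval on which $r_{l+1}<1/2$. It also lies in $I$ to the left of $I_0$.
On this interval, $M_{l+1}$ is near-Gaussian by Lemma~\ref{closure}, so
$\Pr(M_{l+1}\le0)\ge(1-\delta)Q(1/2)>1/4$. Lemma~\ref{trap} gives the
claimed bound. All the earlier error probabilities are positive, so
decoding fails.
\end{proof}

The failures in Theorem~\ref{main1} are caused by the decoder, as the
following corollary shows.

\begin{corollary}
In the setting of Theorem~\ref{main1}, SP decoding succeeds at every noise
level in every $\mathcal F_i$.
\end{corollary}
\begin{proof}
SP decoding minimizes the bit error probability on a tree, so it succeeds
on $\mathcal S_{i+1}$. The channels in $\mathcal S_{i+1}$ are degraded
versions of those in $\mathcal F_i$, and the SP error probability is
monotone under degradation~\cite{RiUr01}.
\end{proof}

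Theorem~\ref{main1} also limits how far the bounds of~\cite{HsAn06} can be
improved. Those bounds are monotone in the Bhattacharyya parameter or in
the uncoded error probability of the channel. No criterion with this
monotonicity, and indeed no criterion that is monotone under channel
degradation, can be both necessary and sufficient for the success of MS
decoding on all $(\lambda,\rho)$ ensembles.

\section{Performance Analysis with Several Check Degrees}
\label{several}

The intervals in Theorem~\ref{main1} may be very short. We now show that,
on the BIAWGN channel, successes and failures can also be placed at widely
separated SNRs, each with a neighborhood of fixed width in decibels.

Fix $R\in(0,1)$, $\gamma\in(0,1]$, numbers $0=\nu_0<\nu_1<\cdots<\nu_m$,
and a set $\mathcal J\subseteq\{1,\ldots,m\}$ of indices at which decoding
is to fail. Define
\begin{align}
g\triangleq\min_{1\le i\le m}(\nu_i-\nu_{i-1}),\quad
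\epsilon\triangleq\frac{g}{10\cdot8^m},\quad
\alpha_j\triangleq8^j\epsilon,\quad D\triangleq3\nu_m.
\end{align}
Note that $\alpha_j\le g/10$ for $0\le j\le m$. Let $\kappa_0=\nu_1/2$, and
let $\kappa_j=\nu_j+\epsilon$ for $j\in\mathcal J$. For a large parameter
$N$, put $h\triangleq\ln N$ and
\begin{align}
d=\lceil N^D\rceil,\quad K=\lceil d/(1-R)\rceil,\quad
a_j=\lceil N^{\alpha_j}\rceil,\quad K_j=\lceil N^{\kappa_j}\rceil.
\end{align}
We use the ensemble
\begin{align} \label{ensemble2}
\lambda(x)=x^d,\qquad
\rho(x)=\sum_j\frac{a_j}{d}x^{K_j}+\Big(1-\sum_j\frac{a_j}{d}\Big)x^K,
\end{align}
where the sums run over $j\in\{0\}\cup\mathcal J$. A check of degree
$K_j+1$ is said to have \emph{type $j$}, and a check of degree $K+1$ is
called a \emph{filler}. Since $\alpha_j<\kappa_j<D$, the design rate tends
to $R$ as $N\to\infty$.

We consider the SNR $2\nu h$, where $|\nu-\nu_i|\le\epsilon/2$ for some
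$i\in\{1,\ldots,m\}$. Thus $L=r+Z$ with $r=\sqrt{2\nu h}$. The types satisfy
\begin{align} \label{gaps}
\kappa_j\le\nu-g/4\quad\text{for } j<i,\qquad
\kappa_j\ge\nu+g\quad\text{for } j>i.
\end{align}
In what follows, $N$ is sufficiently large, and all estimates are uniform
in $\nu$ and in the iteration number.

\begin{lemma} \label{good}
If $i\notin\mathcal J$, then decoding succeeds.
\end{lemma}
\begin{proof}
We estimate $E[e^{-M_1}]$. Since
\begin{align}
E\big[e^{-\gamma L}\mathbf 1\{L<1\}\big]\le e^{r-\gamma}E[e^{-rL}]
=N^{-\nu+o(1)},
\end{align}
and since a check message is at least the smallest of its inputs, each
type $j<i$ satisfies
\begin{align} \label{helpful}
E\big[e^{-\gamma U^{(K_j)}}\big]\le e^{-\gamma}+K_jN^{-\nu+o(1)}
=e^{-\gamma}+o(1).
\end{align}

For the remaining checks, let $f=\phi(r+1)=N^{-\nu+o(1)}$. The density of
$L$ is at least $f$ on $[-1,1]$, and $\Pr(|L|>u)\le e^{-u}$ for $u\ge h$.
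Hence $\Pr(|L|>u)\le e^{-fu/h}$ for all $u\ge0$. By~\eqref{tails},
$|U^{(k)}|$ is stochastically dominated by an exponential random variable
of mean $h/(kf)$. This mean is $o(1)$ for the types $j>i$ and for the
fillers. Using $e^{-t}\le1-t+t^2e^{|t|}$ and $E[U^{(k)}]\ge0$, we obtain
for these checks
\begin{align} \label{harmless}
E\big[e^{-\gamma U^{(k)}}\big]\le1+k^{-2}N^{2\nu+o(1)}.
\end{align}

There are no checks of type $i$. Since $E[e^{-L}]\le1$ and $z\le e^{z-1}$,
combining~\eqref{gaps}, \eqref{helpful} and~\eqref{harmless} gives
\begin{align}
\ln E[e^{-M_1}]\le-\big(1-e^{-\gamma}-o(1)\big)a_0
+N^{g/10-2g+o(1)}+N^{2\nu-D+o(1)}.
\end{align}
The last two terms vanish, and $a_0\ge N^\epsilon$. Therefore
$K\,E[e^{-M_1}]\le1/2$, and Lemma~\ref{union} applies with $s=1$.
\end{proof}

For $i\in\mathcal J$, we show that the decoder alternates forever between
two kinds of states. Call a message \emph{quiet} if it has the form
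$L+\xi$, where $\xi$ is independent of $L$ and $\Pr(|\xi|>1)\le N^{-D}$.
In particular, $M_0$ is quiet. Since $D>\nu$, conditioning on $\xi$ shows
that the density of a quiet message is $N^{-\nu+o(1)}$ on $[-1,1]$,
uniformly over all quiet messages.

\begin{lemma} \label{cycle}
If $i\in\mathcal J$ and $M_l$ is quiet, then $P_{l+1}=1/2+o(1)$ and
$M_{l+2}$ is quiet.
\end{lemma}
\begin{proof}
Call a probability \emph{negligible} if it is eventually smaller than
every fixed negative power of $N$. Except with negligible probability, the
number of messages of type $j$ in~\eqref{de} lies in $[a_j/2,2a_j]$ for
every $j$.

We use the following observation in both iterations. Suppose that the
incoming message has density at least $f$ on $[-1,1]$, and that $k\le K$
and $kf\ge N^c$ for a fixed $c>0$. By Lemma~\ref{check}, we have
$\Pr(|U^{(k)}|>h^2/(kf))\le e^{-h^2}$, and symmetrizing the sign of
$U^{(k)}$ costs at most $ke^{-(k-1)f}$ in total variation. Thus, at
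negligible cost, all such check messages can be replaced by independent
symmetric variables of magnitude at most $h^2/(kf)$. Moreover, by
Hoeffding's inequality, a sum of at most $d$ of these variables has
magnitude at most $h^3\sqrt d/(kf)$, except with negligible probability.

Consider first the step from $M_l$ to $M_{l+1}$, and condition on type
counts in the above range. The observation applies with $f=N^{-\nu-o(1)}$
to the fillers and to all types $j\ge i$. Except with negligible
probability, the following three bounds hold. The filler messages have a
sum of magnitude at most $N^{\nu-D/2+o(1)}=o(1)$. The messages of types
$j>i$ have a sum of magnitude at most $N^{g/10-g+o(1)}=o(1)$. Every
message of a type $j<i$ has magnitude at most $h$, because
$\Pr(|M_l|>h)\le1/2$ and $K_j\ge N^{g/2}$. Hence, if $H$ is $\gamma$ times
the sum of all check messages that are not of type $i$, then
\begin{align} \label{rest}
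|H|\le N^{\alpha_{i-1}+o(1)}
\end{align}
except with negligible probability.

Let $\Delta=\kappa_i-\nu\in[\epsilon/2,3\epsilon/2]$. After the
replacement, a message of type $i$ is symmetric and has magnitude at most
$N^{-\Delta+o(1)}$. By~\eqref{tails} and the upper bound on the density of
$M_l$, its magnitude is at least $N^{-\Delta-o(1)}$ with probability at
least $1/3$. Let $G$ be $\gamma$ times the sum of these messages. It is
independent of $H$, and its standard deviation is
\begin{align}
\tau=N^{\alpha_i/2-\Delta+o(1)}.
\end{align}
By the Berry--Esseen theorem, the distribution function of $G$ is within
$N^{-\alpha_i/2+o(1)}=o(1/\tau)$ of that of $\mathcal N(0,\tau^2)$. Also,
$\alpha_i/2-\Delta\ge\tfrac52\alpha_{i-1}$, so~\eqref{rest} implies
$|H|+r=o(\tau)$. Applied to $M_{l+1}=r+Z+G+H$, these estimates give
$P_{l+1}=1/2+o(1)$. They also show that, for $|w|\le1$, the density of
$M_{l+1}$ at $w$ is, up to a negligible error,
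\begin{align}
E[\phi(w-r-G-H)]\ge\phi(1)\Pr(|w-r-G-H|\le1)\ge c'/\tau
\end{align}
for an absolute constant $c'>0$. After averaging over the type counts,
this density is therefore at least $N^{-g/20}$ on $[-1,1]$.

For the step from $M_{l+1}$ to $M_{l+2}$, the observation applies to all
checks, with $f=N^{-g/20}$. Except with negligible probability, the sum of
all check messages then has magnitude at most
\begin{align}
\sum_j\frac{2a_jh^2}{K_jf}+\frac{h^3\sqrt d}{Kf}
\le N^{g/10+g/20-g/2+o(1)}+N^{g/20-D/2+o(1)}=o(1).
\end{align}
This sum is independent of the channel message, so $M_{l+2}$ is quiet.
\end{proof}

\begin{theorem} \label{main2}
Fix $R\in(0,1)$, $\gamma\in(0,1]$, numbers $0<\nu_1<\cdots<\nu_m$, and a
set $\mathcal J\subseteq\{1,\ldots,m\}$. The ensembles~\eqref{ensemble2}
have one variable degree, at most $m+2$ check degrees, and design rates
tending to $R$. For all sufficiently large $N$, every $i$, and every $\nu$
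with $|\nu-\nu_i|\le\epsilon/2$, decoding on the BIAWGN channel with SNR
$2\nu\ln N$ succeeds if $i\notin\mathcal J$ and fails if $i\in\mathcal J$.
In the latter case, uniformly in $l\ge0$,
\begin{align}
P_{2l}\ge N^{-\nu-o(1)},\qquad P_{2l+1}=1/2+o(1).
\end{align}
\end{theorem}
\begin{proof}
For $i\notin\mathcal J$, this is Lemma~\ref{good}. For $i\in\mathcal J$,
Lemma~\ref{cycle} and induction show that every $M_{2l}$ is quiet and that
$P_{2l+1}=1/2+o(1)$. Integrating the density of $M_{2l}$ over $[-1,0]$
gives the bound on $P_{2l}$.
\end{proof}

For example, the choice $\nu_1=1$, $\nu_2=1000$ and $\mathcal J=\{2\}$
gives an ensemble with three check degrees on which MS decoding succeeds
near one SNR and fails near an SNR that is $30$~dB higher. A search for
the threshold by bisection can therefore return values that are
arbitrarily far apart, depending on the initial bracket.

\section{Conclusion}
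\label{conclusion}

We have shown that the success of MS decoding on an LDPC ensemble need not
be described by a threshold, on either the BSC or the BIAWGN channel. For
suitable ensembles with one variable degree and two check degrees, an
iteration folds the reliability of a near-Gaussian message over itself.
Iterating this fold gives infinitely many alternations between success and
failure, together with DE trajectories that follow arbitrary binary
itineraries. With more check degrees, any finite pattern can be placed on
the BIAWGN channel at sufficiently large SNRs with prescribed quotients.
These constructions exist at rates arbitrarily close to any value in
$(0,1)$ and for every fixed normalization factor. A guarantee for MS
decoding over a range of channels thus requires a monotone bound, such as
the one in~\cite{HsAn06}, or an analysis of the whole range.

Our examples use large degrees and small noise levels. It remains open
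whether MS decoding has a threshold for every regular ensemble, and
whether the behavior found here can occur at degrees of practical size.

\end{document}
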